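\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ceff}{C_{\mathrm{eff}}}
\newcommand{\Cmsg}{C_{\mathrm{msg}}}
\newcommand{\Ckey}{C_{\mathrm{key}}}

\title{Secret and stealthy writing on dirty paper:\\ the exact capacity for arbitrary scalar gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the real scalar Gaussian wiretap channel with Gaussian interference known non-causally to the sender. The input and the interference reach the receiver and the eavesdropper with arbitrary gains. We determine the capacity, for all gains and powers, under effective secrecy: given the message, the eavesdropper's output must look like white Gaussian noise of a prescribed variance. The capacity is a maximum of a difference of binary divergences. It is achieved in general by a codebook of subspaces, and it can be positive where Gel'fand--Pinsker wiretap coding with jointly Gaussian auxiliary variables gives zero. The converse rests on a sharp inequality between the entropies of three noisy linear combinations of two random vectors. Without the stealth requirement, and when the eavesdropper has the larger input gain, we show that the same codebooks attain the secret-key and secret-message capacities to first order in the interference power.
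\end{abstract}

\section{Introduction}

Interference known to the sender does not change the capacity of a Gaussian channel~\cite{costa83}, but it can improve secrecy. This was shown for secret messages in~\cite{mvl,cv} and for secret keys in~\cite{khisti,kdw}. When the eavesdropper sees a noisier copy of the receiver's signal, the bounds in~\cite{khisti} for keys (at signal-to-noise ratio at least one) and in~\cite{elhalabi} for messages meet to within half a bit. The model with arbitrary gains appears in~\cite{elhalabi}. It is not degraded, because the two outputs carry different mixtures of input and interference. The best general inner bounds are those of~\cite{gcp,bunin}.

In this paper we solve the model with arbitrary gains under the effective secrecy criterion of Hou and Kramer~\cite{hk}, which hides both the message and the fact that a code is in use. If the prescribed output is the one produced by a silent sender, the criterion asks for secret and covert communication with no shared key. The optimal input is jointly Gaussian with the interference, but the optimal auxiliary variable in general is not. A codeword is a subspace. On that subspace the sender transmits, in effect, one multiple of the interference, and on its complement another. The receiver identifies the subspace from the way the received energy is split.

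The main work is the converse. It must bound the entropy of one output in terms of two others, neither of which is a degraded version of it. The extremal inequalities for two outputs~\cite{lv,kw} have Gaussian extremizers that are white in time, and this is no longer so for three. We move two auxiliary receivers towards each other, one starting at the eavesdropper and one at the interference, and use each to control the other. A one-receiver version of the argument applies to the secret-key problem of~\cite{khisti}, with no stealth requirement. It gives the exact first-order term of the capacity for weak interference and a stronger eavesdropper. We do not determine the secret-key capacity at a fixed interference power, nor the ordinary secrecy capacity for general gains.

Among related works, covert communication with transmitter side information is studied in~\cite{lwkw,zbn}. The Gaussian model of~\cite{lwkw} has the same mixture of input and interference at both outputs. Subspaces are used as codewords in non-coherent communication~\cite{zt}, for a different reason. Our Lemma~\ref{lem:costa} extends Costa's concavity of entropy power~\cite{costa85} to certain indefinite directions, by the estimation-theoretic method of~\cite{pp}. The coding argument is the usual one based on soft covering~\cite{cuff,gcp}, applied to a new auxiliary variable.

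\section{Problem Setup}

The outputs at the receiver and the eavesdropper are
\[
y_r=h_rx+g_rs+z_r,\qquad y_e=h_ex+g_es+z_e .
\]
The gains are real constants. The noises are i.i.d.\ $\cN(0,1)$ and independent of everything known to the sender. The interference is i.i.d.\ $\cN(0,Q)$ with $Q>0$, and only the sender knows $s^n$, in advance. The encoder may be randomized and must satisfy $\frac1n\E|x^n|^2\le P+\eps_n$. Throughout, $\eps_n\to0$ and logarithms are natural. There is no public discussion and no shared key.

\subsection{With Stealth}
The message $M$ is uniform on $\lceil e^{nR}\rceil$ values and independent of $s^n$. Fix a variance $N$. The rate $R$ is achievable if the receiver decodes $M$ with error probability at most $\eps_n$ and
\begin{equation}\label{eq:eff}
\tfrac1n D\big(P_{M,y_e^n}\,\big\|\,P_M\times\cN(0,NI_n)\big)\le\eps_n .
\end{equation}
The supremum of such rates is $\Ceff(N)$. We call $N$ \emph{admissible} if
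\[
\big(|g_e|\sqrt Q-|h_e|\sqrt P\big)_+^2\le N-1\le\big(|g_e|\sqrt Q+|h_e|\sqrt P\big)^2 .
\]
These are the variances that the sender can produce. The silent sender corresponds to $N=1+g_e^2Q$.

\subsection{Without Stealth}
Replacing~\eqref{eq:eff} by $\frac1nI(M;y_e^n)\le\eps_n$ defines the secrecy capacity $\Cmsg$. In key agreement there is no message. The sender produces, jointly with $x^n$, a key $\kappa$ that takes $e^{O(n)}$ values and may depend on $s^n$. The receiver must recover $\kappa$ with error probability at most $\eps_n$, and we require $\frac1nI(\kappa;y_e^n)\le\eps_n$ and $\frac1nH(\kappa)\ge R-\eps_n$. This defines $\Ckey$. Clearly $\Ceff(N)\le\Cmsg\le\Ckey$.

\section{Main Results}

We write $q=1-p$ and $d(p\|\theta)=p\log\frac p\theta+q\log\frac q{1-\theta}$.

\subsection{With Stealth}

For vectors $u_x,u_s\in\R^2$ with $|u_s|^2=Q$, for $p\in[0,1]$ and for $j\in\{r,e\}$, put
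\[
u_j=h_ju_x+g_ju_s,\qquad \theta_j=\frac{p+u_{j,1}^2}{1+|u_j|^2},\qquad \theta_s=\frac{u_{s,1}^2}{Q},
\]
where $u_{j,1}$ is the first coordinate of $u_j$.

\begin{thm}\label{thm:cap}
For all real gains, all $P\ge0$, $Q>0$ and every admissible $N$,
\begin{equation}\label{eq:cap}
\Ceff(N)=\max\ \tfrac12\Big[d(p\|\theta_r)-\max\{d(p\|\theta_e),\,d(p\|\theta_s)\}\Big].
\end{equation}
The outer maximum is over $p\in[0,1]$ and $u_x,u_s\in\R^2$ with $|u_x|^2\le P$, $|u_s|^2=Q$ and $1+|u_e|^2=N$. The codes that achieve it also make the total variation distance between the two laws in~\eqref{eq:eff} vanish.
\end{thm}

The Gram matrix of $u_x,u_s$ is the covariance of $(x,s)$. The number $p$ is the relative dimension of the subspace that serves as codeword, and $\theta_r,\theta_e,\theta_s$ are the fractions of the energy of $y_r,y_e,s$ that fall in it. The endpoints $p\in\{0,1\}$ correspond to Gaussian auxiliary variables. The next result shows that the interior values are needed.

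\begin{prop}\label{prop:pos}
Let $P>0$ and $N=1+g_e^2Q$. If $h_r$, $h_e$, $g_e$ and $h_rg_e-h_eg_r$ are nonzero, then $\Ceff(N)>0$. If in addition
\begin{equation}\label{eq:zero}
|h_r/h_e|\sqrt N+|g_r-g_eh_r/h_e|\sqrt Q\le1,
\end{equation}
then the rate $I(U;y_r)-\max\{I(U;y_e),I(U;s)\}$ of~\cite{cv} is at most zero for every jointly Gaussian $(U,x,s)$ with $\operatorname{Var}y_e=N$.
\end{prop}

For example, let $y_r=x+z_r$ and $y_e=3x+s+z_e$, with $Q=1$ and $P\ge2/9$. Then~\eqref{eq:zero} holds. The choice $p=\frac12$, $u_s=(-1,1)/\sqrt2$, $u_x=(\sqrt2/3,0)$ gives $\Ceff(2)\ge\frac14\log\frac{121}{117}$.

\subsection{An Entropy Inequality}

Let $\xi_1,\xi_2$ be random vectors in $\R^n$ with $\frac1n\E\langle\xi_i,\xi_j\rangle=\delta_{ij}$. Let $M$ be any finite random variable jointly distributed with them, and let $z\sim\cN(0,I_n)$ be independent of all three. For a point $a$ of the closed unit disc in $\R^2$ define
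\begin{gather*}
W_a=a_1\xi_1+a_2\xi_2+\sqrt{1-|a|^2}\,z,\\
\rho(a)=\tfrac12\log(2\pi e)-\tfrac1nh(W_a|M).
\end{gather*}
Thus $n\rho(a)$ is the divergence of $W_a$, given $M$, from $\cN(0,I_n)$. For a unit vector $v\in\R^2$ and $p\in[0,1]$ define
\[
\theta(a)=\langle v,a\rangle^2+p(1-|a|^2),\qquad f_{v,p}(a)=\tfrac12d(p\|\theta(a)).
\]

\begin{thm}\label{thm:ineq}
For every $n$, every such $(\xi_1,\xi_2,M)$, and all $|a|<1$, $|b|\le1$, $|c|\le1$,
\begin{equation}\label{eq:ineq}
\rho(a)-\max\{\rho(b),\rho(c)\}\le\Gamma(a,b,c),
\end{equation}
where $\Gamma(a,b,c)=\max_{v,p}\big[f_{v,p}(a)-\max\{f_{v,p}(b),f_{v,p}(c)\}\big]$.
\end{thm}

The function $f_{v,p}(a)$ is jointly continuous for $|a|<1$ and lower semicontinuous for $|a|\le1$. So the maxima in~\eqref{eq:cap} and in $\Gamma$ are attained, and $\Gamma$ is upper semicontinuous.

To see where the bound comes from, let $\Pi$ be a fixed projection of rank $pn$, let $z'\sim\cN(0,I_n)$, and take $\xi_1=\Pi z'/\sqrt p$ and $\xi_2=(I-\Pi)z'/\sqrt q$. Then $\rho=f_{v,p}$ with $v=(1,0)$. Hence, for points of the open disc, no smaller constant in~\eqref{eq:ineq} is valid for all $n$.

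\subsection{Without Stealth}

\begin{thm}\label{thm:weak}
Fix $P>0$ and gains with $|h_e|>|h_r|>0$. Put $\nu_j=h_j^{-2}$ and $\beta_j=g_j/h_j$. Then
\[
\lim_{Q\to0}\frac{\Ckey}{Q}=\lim_{Q\to0}\frac{\Cmsg}{Q}=K:=\frac{P(\beta_r-\beta_e)^2}{(P+\nu_r)^2-(P+\nu_e)^2}.
\]
The limit is attained by the codes of Theorem~\ref{thm:cap} with $p=\frac12$.
\end{thm}

In this regime the channel without interference supports no secrecy, so $K$ measures the key that a unit of interference power creates.

\section{The Entropy Inequality}

This section proves Theorem~\ref{thm:ineq}. We first reduce to bounded $\xi=(\xi_1,\xi_2)$ and to pairwise linearly independent points $a,b,c$ of the open disc. Data processing gives $\rho(\lambda b)\le\rho(b)$ for $0\le\lambda\le1$. For $|a|<1$, the value $\rho(a)$ is continuous in $a$ and under $L^2$ perturbations of $\xi$, because the entropy of a random vector plus independent Gaussian noise is continuous in the quadratic Wasserstein distance~\cite{pw}. We may therefore shrink $b$ and $c$, perturb the three points, and truncate and renormalize $\xi$. Upper semicontinuity of $\Gamma$ then recovers the general case. Since $\rho$ and $f_{v,p}$ are even, we may also change the sign of any point.

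\subsection{Two Observations}

For a $2\times2$ matrix $G\succeq0$, observe $(G^{1/2}\otimes I_n)\xi$ in standard Gaussian noise. Let $nJ(G)$ be the mutual information between $\xi$ and this observation, given $M$. Let $\Sigma$ be the (random) $2n\times2n$ conditional covariance of $\xi$ given the observation and $M$. Let $E(G)$ be the $2\times2$ matrix of the normalized traces of the four blocks of $\E\Sigma$. We use two known identities~\cite{pv,pp,rpd}, the first along any smooth path and the second along a line $G+t\Delta$:
\begin{equation}\label{eq:immse}
\dot J=\tfrac12\tr(E\dot G),\qquad \ddot J=-\tfrac1{2n}\E\tr\big[((\Delta\otimes I_n)\Sigma)^2\big].
\end{equation}
Comparison with the linear estimator gives
\begin{equation}\label{eq:lmmse}
0\preceq E(G)\preceq(I+G)^{-1}.
\end{equation}
We identify a point $a$ of the open disc with $\gamma=a/\sqrt{1-|a|^2}$ and with $G=\gamma\gamma^T$. Then
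\[
\rho(a)=\tfrac12\log(1+|\gamma|^2)-J(G),\qquad (I+G)^{-1}=I-aa^T .
\]

\begin{lem}\label{lem:costa}
If $G$ and $G'$ have rank at most one, then
\[
e^{2(J(G')-J(G))}\le1+\tr\big(E(G)(G'-G)\big).
\]
\end{lem}
\begin{proof}
The matrix $\Delta=G'-G$ has at most one positive and one negative eigenvalue. So $A=\Sigma^{1/2}(\Delta\otimes I_n)\Sigma^{1/2}$ has at most $n$ eigenvalues of each sign. Now $|\tr A|$ is at most the absolute sum of the eigenvalues of one of the two signs, whence $(\tr A)^2\le n\tr A^2$. By~\eqref{eq:immse} and Jensen's inequality, $\ddot J\le-2\dot J^2$ on the segment from $G$ to $G'$. Thus $e^{2J}$ is concave there and lies below its tangent at $G$.
\end{proof}

The next bound is a form of the known two-output inequality~\cite{lv,kw}. We derive it from Lemma~\ref{lem:costa}.

\begin{lem}\label{lem:one}
For $a,b$ in the open disc, $\rho(a)-\rho(b)\le\max_{|v|=1}\frac12\log F_b(v)$, where
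\[
F_b(v)=\frac{1-\langle v,b\rangle^2}{1-\langle v,a\rangle^2}=e^{2(f_{v,0}(a)-f_{v,0}(b))}.
\]
Any critical point of $F_b$ on the unit circle with $F_b(v)>1$ attains the maximum.
\end{lem}
\begin{proof}
Let $G,G'$ correspond to $a,b$. Let $\lambda_-\le0\le\lambda_+$ be the eigenvalues of $(I+G)^{-1}(G'-G)$, so that $\det(I+G')/\det(I+G)=(1+\lambda_+)(1+\lambda_-)$. By~\eqref{eq:lmmse}, $\tr(E(G)(G'-G))\le\lambda_+$. Lemma~\ref{lem:costa} therefore gives $\rho(a)-\rho(b)\le-\frac12\log(1+\lambda_-)$. Finally, $F_b$ is the Rayleigh quotient of $(I+G')^{-1}$ and $(I+G)^{-1}$. Its only critical values are $1/(1+\lambda_+)\le1$ and $1/(1+\lambda_-)\ge1$.
\end{proof}

\subsection{Two Moving Receivers}

Fix $v$ and $p\in[0,1)$, write $f=f_{v,p}$, and choose coordinates with $v=(1,0)$. On the region $\{a_1>0,\ \theta(a)>p\}$ of the open disc put
\[
t=\log\frac{\theta}{1-\theta},\qquad L=qe^t-p=\frac{\theta-p}{1-\theta}>0,\qquad \eta=q+\gamma_2^2 .
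\]
Then $p+\gamma_1^2=e^t\eta$, that is, $\gamma_1^2-e^t\gamma_2^2=L$. So the region has coordinates $(t,\phi)$ given by
\[
\gamma=\sqrt L\,(\cosh\phi,\ e^{-t/2}\sinh\phi).
\]
Let $b,c$ be points of the region with $\theta(b)=\theta(c)$, say $b=(t_0,\phi_0)$ and $c=(t_0,\phi_0')$ with $\phi_0<\phi_0'$. A prime always refers to the second point, and a dot means $d/dt$. For $t\ge t_0$ we move the two points according to
\begin{equation}\label{eq:ode}
\begin{aligned}
\dot\phi&=\tfrac12\sinh\phi\cosh\phi+k\coth\psi,& k&=\cosh^2\phi+p/L,\\
\dot\phi'&=\tfrac12\sinh\phi'\cosh\phi'-k'\coth\psi,& k'&=\cosh^2\phi'+p/L,
\end{aligned}
\end{equation}
where $\psi=\phi'-\phi$.

\begin{lem}\label{lem:two}
The two points meet at a finite $t$. Their paths form a curve $\cK$ from $b$ to $c$ in the open disc, with the following properties.
\begin{enumerate}
\item[(i)] $\cK$ lies in the cone spanned by $b,c$ and meets each ray of this cone once. The meeting point depends continuously on the ray and on $(v,p)$. Except at the endpoints, $\theta>\theta(b)$ on $\cK$.
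\item[(ii)] If $p>0$, then $\big(L/(L+p)\big)^2\le4|\gamma(b)||\gamma(c)|L_0/p^2$ on $\cK$, where $L_0=L(t_0)$.
\item[(iii)] Every $a\in\cK$ satisfies $\rho(a)-\max\{\rho(b),\rho(c)\}\le f(a)-f(b)$.
\end{enumerate}
\end{lem}

\begin{proof}
Since $\coth\psi>1$, we have $\dot\phi\ge\frac12+p/L$ and $\dot\phi'\le-\frac12-p/L$. So both angles stay in $[\phi_0,\phi'_0]$ and they meet in finite time.

(i) Put $\zeta=\tanh\phi$ and $\zeta'=\tanh\phi'$, and change time by $dt=(\zeta'-\zeta)\,d\lambda$. With $m(\zeta)=1+(1-\zeta^2)p/L$, the system becomes
\begin{align*}
d\zeta/d\lambda&=\tfrac12\zeta(\zeta'-\zeta)+m(\zeta)(1-\zeta\zeta'),\\
d\zeta'/d\lambda&=\tfrac12\zeta'(\zeta'-\zeta)-m(\zeta')(1-\zeta\zeta').
\end{align*}
This system is smooth across $\zeta=\zeta'$. It is unchanged if we exchange the points and reverse $\lambda$. So the first point, continued past the meeting, retraces the path of the second, and $\cK$ is traced by one solution of a smooth equation. Along it the slope $a_2/a_1=\zeta e^{-t/2}$ has $\lambda$-derivative $e^{-t/2}m(\zeta)(1-\zeta\zeta')>0$. Each ray is therefore crossed once and transversally. Continuous dependence on the data gives (i).

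(ii) We have $\dot\psi\le-2p/L=-2\frac{d}{dt}\log\frac L{L+p}$. As $\psi\ge0$ until the meeting,
\[
\Big(\frac L{L+p}\Big)^2\le\frac{L_0^2}{p^2}\,e^{\psi(t_0)},\qquad
e^{\psi(t_0)}\le4\cosh\phi_0\cosh\phi_0'\le\frac{4|\gamma(b)||\gamma(c)|}{L_0}.
\]

(iii) Let $\hat\gamma=\partial\gamma/\partial\phi=\sqrt L(\sinh\phi,e^{-t/2}\cosh\phi)$. Direct calculation gives
\[
\partial\gamma/\partial t=\tfrac k2\gamma-\tfrac12\sinh\phi\cosh\phi\;\hat\gamma,\qquad
\gamma'=\cosh\psi\;\gamma+\sinh\psi\;\hat\gamma .
\]
By~\eqref{eq:ode}, $\dot\gamma=\frac k2\gamma+k\coth\psi\,\hat\gamma$. Consequently
\begin{equation}\label{eq:split}
\dot G=\frac{k}{\sinh^2\psi}\,(G'-G)-k\,\hat\gamma\hat\gamma^T .
\end{equation}
We bound the first term by Lemma~\ref{lem:costa} and the second by~\eqref{eq:lmmse}, comparing in each case with
\begin{align*}
J_*(G)&=\tfrac p2\log(1+G_{11}/p)+\tfrac q2\log(1+G_{22}/q),\\
E_*&=\operatorname{diag}\Big(\frac p{e^t\eta},\ \frac q\eta\Big).
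\end{align*}
The first term of $J_*$ is zero if $p=0$. We have $f=\frac12\log(1+|\gamma|^2)-J_*$ and $\dot J_*=\frac12\tr(E_*\dot G)$. Since the two points share the value of $t$,
\begin{equation}\label{eq:tight1}
1+\tr\big(E_*(G'-G)\big)=\eta'/\eta=e^{2(J_*(G')-J_*(G))}.
\end{equation}
Using $1+|\gamma|^2=(1+e^t)\eta$, we also find
\begin{equation}\label{eq:tight2}
\hat\gamma^TE_*\hat\gamma=|\hat\gamma|^2-\frac{(1+e^t)L^2\sinh^2\phi\cosh^2\phi}{e^{2t}\eta}=\hat\gamma^T(I+G)^{-1}\hat\gamma .
\end{equation}
Let $\delta$ and $\delta'$ be the values of $\rho-f=J_*-J$ at the two points. Then $\dot\delta=\frac12\tr((E_*-E)\dot G)$. By~\eqref{eq:lmmse} and~\eqref{eq:tight2}, the second term of~\eqref{eq:split} contributes at most zero. By Lemma~\ref{lem:costa} and~\eqref{eq:tight1},
\[
1+\tr(E(G'-G))\ge(\eta'/\eta)\,e^{2(\delta-\delta')}.
\]
Therefore
\[
\dot\delta\le\frac{k\,\eta'}{2\eta\sinh^2\psi}\Big(1-e^{2(\delta-\delta')}\Big).
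\]
The same inequality holds with the points exchanged. Whichever of $\delta,\delta'$ is larger thus has a nonpositive derivative, so $\max\{\delta,\delta'\}$ is nonincreasing. Since $f(b)=f(c)$, this proves (iii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ineq}}

It remains to show that every $a$ is reached by Lemma~\ref{lem:two}, by Lemma~\ref{lem:one}, or by the two in succession.

For $\tau\in[0,1]$ define a quadratic form on $\R^2$ by
\begin{equation}\label{eq:pencil}
\Xi_\tau(\alpha b+\beta c)=\tau(\alpha^2+\beta^2)+2\alpha\beta .
\end{equation}
Let $\mu_+>0\ge\mu_-$ be its eigenvalues, let $v_\tau$ be a unit eigenvector for $\mu_+$, and let $p_\tau=-\mu_-/(\mu_+-\mu_-)$. For the pair $(v_\tau,p_\tau)$,
\[
\theta(a)-p_\tau=\Xi_\tau(a)/(\mu_+-\mu_-).
\]
In particular $\theta(b)=\theta(c)$, $p_1=0$ and $0<p_0<1$. For $\tau>0$ the form is positive on the nonzero points of the cone spanned by $b,c$, so we can choose the sign of $v_\tau$ to make $\langle v_\tau,\cdot\rangle$ positive there. Lemma~\ref{lem:two} then gives a curve $\cK_\tau$.

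Let $\Omega$ be the set of points $a=\alpha b+\beta c$, with $\alpha,\beta>0$, that lie on $\cK_1$ or between it and the origin. We claim that~\eqref{eq:ineq} holds on $\Omega$. As $\tau\to0$ we have $L_0\to0$, so by (ii) the quantity $\theta-p_\tau$ tends to zero uniformly on $\cK_\tau$. On the other hand $\Xi_\tau(a)\to2\alpha\beta>0$. So for small $\tau$ the point $a$ lies beyond $\cK_\tau$ on its ray. By (i) and the intermediate value theorem, $a\in\cK_\tau$ for some $\tau\in(0,1]$. Now (iii) proves the claim.

For general $a$, let $v$ maximize $\min\{F_b,F_c\}$ on the unit circle. There are three cases.

\emph{Case 1: the maximum is at most $1$.} Then $|\langle w,a\rangle|\le\max\{|\langle w,b\rangle|,|\langle w,c\rangle|\}$ for all $w$, so $a$ lies in the convex hull of $\pm b,\pm c$. After sign changes, $a=\alpha b+\beta c$ with $\alpha,\beta>0$ and $\alpha+\beta\le1$. On $\cK_1$ we have $\alpha+\beta\ge1$ by (i). Hence $a\in\Omega$.

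\emph{Case 2: the maximum exceeds $1$, and $v$ is a critical point of one of $F_b,F_c$ that attains the minimum at $v$.} If this is $F_b$, then Lemma~\ref{lem:one} gives $\rho(a)-\rho(b)\le\frac12\log F_b(v)\le\Gamma(a,b,c)$. The argument for $F_c$ is the same.

\emph{Case 3: otherwise.} Then $F_b(v)=F_c(v)>1$, and the two derivatives at $v$ are nonzero and of opposite signs. Take $v=(1,0)$ and change signs so that $a_1>b_1=c_1>0$; here $b_1\ne0$ because $b,c$ are independent. Thus $v$ is the vector $v_\tau$ for $\tau=1$. The derivative of $f_{v,0}(a)$ with respect to the angle of $v$ is
\[
\omega(a)=a_1a_2/(1-a_1^2).
\]
So $\omega(a)$ lies strictly between $\omega(b)$ and $\omega(c)$. Follow the level curve $\omega=\omega(a)$ as the first coordinate increases from $b_1$ to $a_1$. It starts in the open segment from $b$ to $c$, enters the region enclosed by this segment and $\cK_1$, and never returns to the segment. If it does not meet $\cK_1$ before reaching $a$, then $a\in\Omega$. If it meets $\cK_1$ at a point $a^*\ne a$, then $v$ is a critical point of $F_{a^*}$ with value greater than $1$. Lemmas~\ref{lem:one} and~\ref{lem:two} give
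\begin{align*}
\rho(a)-\rho(a^*)&\le f_{v,0}(a)-f_{v,0}(a^*),\\
\rho(a^*)-\max\{\rho(b),\rho(c)\}&\le f_{v,0}(a^*)-f_{v,0}(b).
\end{align*}
Adding the two lines proves~\eqref{eq:ineq}. \qed

\section{With Stealth}

Given $u_x,u_s$, set
\begin{equation}\label{eq:abc}
a=\frac{u_r}{\sqrt{1+|u_r|^2}},\qquad b=\frac{u_e}{\sqrt{1+|u_e|^2}},\qquad c=\frac{u_s}{\sqrt Q}.
\end{equation}
Suppose that
\begin{equation}\label{eq:xs}
x=u_{x,1}\xi_1+u_{x,2}\xi_2,\qquad s=u_{s,1}\xi_1+u_{s,2}\xi_2 .
\end{equation}
Then $W_a,W_b,W_c$ are scaled copies of $y_r,y_e,s$. For $v=(1,0)$ the values of $\theta$ at $a,b,c$ are $\theta_r,\theta_e,\theta_s$. The constraints in~\eqref{eq:cap} are invariant under a common rotation of $u_x,u_s$. So the right side of~\eqref{eq:cap} is the maximum of $\Gamma(a,b,c)$ under those constraints.

\subsection{Proof of Theorem~\ref{thm:cap}: Converse}

Consider a code of length $n$. Apply the Gram--Schmidt procedure to $s^n,x^n$ with the inner product $\frac1n\E\langle\cdot,\cdot\rangle$, adding an independent Gaussian vector if $x^n$ is a multiple of $s^n$. This yields~\eqref{eq:xs} with $\frac1n\E\langle\xi_i,\xi_j\rangle=\delta_{ij}$, $|u_x|^2\le P+\eps_n$ and $|u_s|^2=Q$.

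Since $s^n$ is Gaussian and independent of $M$, we have $\rho(c)=0$. The left side of~\eqref{eq:eff} equals
\[
\rho(b)+D\big(\cN(0,1+|u_e|^2)\,\|\,\cN(0,N)\big),
\]
so $\rho(b)\to0$ and $1+|u_e|^2\to N$. By Fano's inequality, $\rho(a)\ge\frac1nI(M;y_r^n)\ge R-o(1)$. Theorem~\ref{thm:ineq} now gives $R\le\Gamma(a,b,c)+o(1)$. Pass to a subsequence along which $u_x,u_s$ converge, and use upper semicontinuity. \qed

\subsection{Proof of Theorem~\ref{thm:cap}: Achievability}

Fix feasible $u_x,u_s,p$. Rate zero is achieved by a memoryless Gaussian input with the covariance given by~\eqref{eq:xs}, so assume that the objective in~\eqref{eq:cap} is positive. Let $\xi_1,\xi_2$ be independent $\cN(0,I_m)$ vectors, and define $x^m,s^m$ by~\eqref{eq:xs}. Then $s^m$ has the correct law and $y_e^m\sim\cN(0,NI_m)$.

\subsubsection{The auxiliary variable}

We construct a random variable $\Pi$, jointly distributed with $\xi$, such that
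\begin{equation}\label{eq:aux}
\tfrac1mI(\Pi;W_w)\to\tfrac12d(p\|\theta(w))\qquad\text{as }m\to\infty,\quad w\in\{a,b,c\}.
\end{equation}
For $p=0$ take $\Pi=\xi_1$, and for $p=1$ take $\Pi=\xi_2$. In these cases~\eqref{eq:aux} holds with equality.

Let $0<p<1$ and $k=\lfloor pm\rfloor$. The objective is positive, so $0<\theta(w)<1$ at all three points. Let $\xi_2^\perp$ be the component of $\xi_2$ orthogonal to $\xi_1$. Choose uniformly a $k$-dimensional subspace that contains $\xi_1$ and is orthogonal to $\xi_2^\perp$, and let $\Pi$ be the projection onto it. Put $A=|\Pi W_w|^2$ and $B=|(I-\Pi)W_w|^2$. The pair $(\Pi,W_w)$ is invariant under orthogonal maps, and $W_w$ is standard Gaussian. Hence
\[
I(\Pi;W_w)=D\big(P_{A,B}\,\|\,\chi^2_k\times\chi^2_{m-k}\big).
\]
With $\sigma^2=1-|w|^2$ we have, in law,
\begin{align*}
A&=(w_1\chi_m+w_2Z_0+\sigma Z_1)^2+\sigma^2\chi^2_{k-1},\\
B&=(w_2\chi_{m-1}+\sigma Z_2)^2+\sigma^2\chi^2_{m-k-1},
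\end{align*}
where the $Z_i$ are standard normal and all the variables on the right are independent. So $A$ and $B$ are independent, with means $m\theta+O(1)$ and $m(1-\theta)+O(1)$ and with variances $O(m)$. Their densities at $r>0$ are at most $C(1+r^{-1/2})$, with $C$ independent of $m$. For $\sigma>0$ this is due to the last summands, and for $\sigma=0$ to $w_2\ne0$. These facts give $|h(A)|=O(\log m)$ and $\E\log(A/m)\to\log\theta$, and likewise for $B$. By Stirling's formula,
\begin{align*}
\tfrac1mD(P_A\|\chi_k^2)&\to\tfrac12\big[\theta-p+p\log\tfrac p\theta\big],\\
\tfrac1mD(P_B\|\chi_{m-k}^2)&\to\tfrac12\big[p-\theta+q\log\tfrac q{1-\theta}\big].
\end{align*}
The sum of the two limits is the right side of~\eqref{eq:aux}.

\subsubsection{Codebook generation}

Let $R$ be below the objective in~\eqref{eq:cap}. By~\eqref{eq:aux} there are $m$ and $R'$ with
\[
mR'>\max\{I(\Pi;y_e^m),I(\Pi;s^m)\},\qquad m(R+R')<I(\Pi;y_r^m).
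\]
Let $n=m\ell$; any leftover symbols use the memoryless input above. For each message draw $\lceil e^{nR'}\rceil$ codewords, each made of $\ell$ independent copies of $\Pi$.

\subsubsection{Encoding and decoding}

Consider an ideal experiment in which the message and one of its codewords are chosen uniformly, and $(x^n,s^n)$ is then drawn block by block from $P_{x^m,s^m|\Pi}$. The actual encoder draws $x^n$ from its ideal conditional law given $(M,s^n)$. It sends zero instead if $|x^n|^2>n(P+n^{-1/4})$. The receiver uses the maximum likelihood decoder of the ideal experiment. There its error probability, averaged over codebooks, vanishes by the channel coding theorem. The probability of exceeding the power threshold vanishes by Chebyshev's inequality.

\subsubsection{Secrecy analysis}

The soft-covering lemma~\cite{cuff} concerns a uniformly chosen word of an i.i.d.\ random codebook, sent through a memoryless channel. It states that if the rate of the codebook exceeds the mutual information, then the output law approaches the i.i.d.\ output law in expected total variation. Apply it to the channels from $\Pi$ to $s^m$ and from $\Pi$ to $y_e^m$. The first application shows that the ideal law of $(M,s^n)$ approaches the actual one, so the two experiments are asymptotically equal in total variation. The second shows that the law of $(M,y_e^n)$ approaches $P_M\times\cN(0,NI_n)$. Hence some sequence of codebooks has, in the actual experiment, vanishing error probability and vanishing total variation distance $T_n$ between the two laws in~\eqref{eq:eff}.

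Let $\Lambda$ be the likelihood ratio of these two laws. The density of $y_e^n$ given $M$ is at most $(2\pi)^{-n/2}$, so $\log\Lambda\le\frac n2\log N+|y_e^n|^2/(2N)$. Also $\Pr(\Lambda>2)\le2T_n$ and $\E|y_e^n|^4=O(n^2)$. The Cauchy--Schwarz inequality gives $\E\log\Lambda\le\log2+O(n\sqrt{T_n})$, which proves~\eqref{eq:eff}. \qed

\subsection{Proof of Proposition~\ref{prop:pos}}

Let $u_e$ be $g_eu_s$ rotated through a small nonzero angle, and put $u_x=(u_e-g_eu_s)/h_e$. This choice is feasible. The vectors $u_x,u_s$ are linearly independent, so by the assumptions on the gains $a,b,c$ are pairwise independent. Take $(v,p)$ from~\eqref{eq:pencil} with $\tau=0$. Then $\theta(b)=\theta(c)=p\ne\theta(a)$, so $\Gamma(a,b,c)>0$.

Next, $u_r=(h_r/h_e)u_e+(g_r-g_eh_r/h_e)u_s$ for every $u_x,u_s$. So if $1+|u_e|^2=N$, condition~\eqref{eq:zero} places $a$ in the convex hull of $\pm b,\pm c$. For jointly Gaussian $U$ we have $I(U;W_w)=-\frac12\log(1-w^THw)$, where $H\succeq0$ is the covariance of $\E[\xi|U]$. Convexity of $w^THw$ gives $I(U;y_r)\le\max\{I(U;y_e),I(U;s)\}$. \qed

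\section{Without Stealth}

\subsection{Proof of Theorem~\ref{thm:weak}: Achievability}

Fix $\lambda\in\R$. In Theorem~\ref{thm:cap} take $p=\frac12$, $u_s=\sqrt{Q/2}\,(1,-1)$ and $u_x=\sqrt P(\cos\alpha,\sin\alpha)$, where $\alpha$ is the angle near $\pi/4$ with $P\cos2\alpha=2\lambda\sqrt{PQ}$. Let $N=1+|u_e|^2$. Then $\theta_s=\frac12$ and
\[
\theta_j-\frac12=\frac{(\lambda+\beta_j)\sqrt{PQ}}{P+\nu_j}+o(\sqrt Q),\qquad j\in\{r,e\}.
\]
Since $\frac12d(\frac12\|\frac12+\epsilon)=\epsilon^2+O(\epsilon^4)$,
\[
\liminf_{Q\to0}\frac{\Cmsg}Q\ge P\left[\frac{(\lambda+\beta_r)^2}{(P+\nu_r)^2}-\frac{(\lambda+\beta_e)^2}{(P+\nu_e)^2}\right].
\]
Because $\nu_r>\nu_e$, the maximum of the right side over $\lambda$ is $K$.

\subsection{Proof of Theorem~\ref{thm:weak}: Converse}

Consider a key agreement code and let $R_n=\frac1nH(\kappa)$.Join the eavesdropper to the receiver by the observations
\[
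Y_\nu=x^n+\beta(\nu)s^n+\sqrt\nu\,z,\qquad \nu_e\le\nu\le\nu_r,
\]
where $\beta(\nu_e)=\beta_e$ and
\[
\dot\beta(\nu)=\frac{2(\beta_r-\beta_e)(P+\nu)}{(P+\nu_r)^2-(P+\nu_e)^2}.
\]
Then $\beta(\nu_r)=\beta_r$. In the coordinates $(x,s)$ the matrix of this observation is $G=ww^T/\nu$ with $w=(1,\beta)$. With $e_2=(0,1)$,
\[
\dot G=\dot\beta^2e_2e_2^T-(w/\nu-\dot\beta e_2)(w/\nu-\dot\beta e_2)^T\preceq\dot\beta^2e_2e_2^T .
\]
The first identity in~\eqref{eq:immse} needs only finite second moments, and conditioning on $\kappa$ reduces the error matrix. Therefore
\begin{equation}\label{eq:dI}
\frac d{d\nu}\,\frac1nI(\kappa;Y_\nu)\le\frac{\dot\beta^2}2\,(D_0-D_1),
\end{equation}
where $D_0$ and $D_1$ are the minimum mean square errors, per symbol, in estimating $s^n$ from $Y_\nu$ and from $(Y_\nu,\kappa)$.

Let $V=\frac1n\E|Y_\nu|^2$. Let $P'\le P+\eps_n$ be the power of the component of $x^n$ orthogonal to $s^n$, so that $V\ge P'+\nu$. Linear estimation gives $D_0\le Q(P'+\nu)/V$. For $D_1$ we use a rate-distortion argument, as in~\cite{sutivong}. Since
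\[
I(s^n;Y_\nu,\kappa)\le\tfrac n2\log(V/\nu)+nR_n,
\]
we have $D_1\ge Q\nu e^{-2R_n}/V$. Hence
\[
D_0-D_1\le Q\Big(\frac{P}{P+\nu}+2R_n\Big)+o(1).
\]
Now integrate~\eqref{eq:dI}, using secrecy at $\nu_e$ and Fano's inequality at $\nu_r$. With $K'=\int_{\nu_e}^{\nu_r}\dot\beta^2\,d\nu$, which does not depend on $Q$, we get
\[
R_n\le KQ+K'QR_n+o(1).
\]
Thus $\Cmsg\le\Ckey\le KQ/(1-K'Q)$ whenever $K'Q<1$. \qed

\end{document}
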